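\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{R}_{\mathrm{pref}}}
\newcommand{\bc}{\beta^{\mathrm{conf}}}
\newcommand{\sam}{\pi^{\mathrm{sam}}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the Regret Bound for\\ Data-dependent Exploration in Online RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Data-dependent exploration for preference optimization} (DEPO) is an algorithm for online \emph{reinforcement learning from human feedback} (RLHF) due to \citet{depo}. Their main theorem bounds its preference regret with and without a diversity condition, using a self-normalized confidence set and the matrix Freedman inequality. In this paper, we prove both bounds without either tool. Evaluating the likelihood ratio halfway between a candidate parameter and the truth produces a negative quadratic term, which cancels the estimation error in the regret. A determinant controls what remains. The bound under diversity needs no separate analysis, because taking a trace shows that it follows from the worst-case bound. The only probabilistic inequality we use is Markov's, in its maximal form.
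\end{abstract}

\section{Introduction}

In online \emph{reinforcement learning from human feedback} (RLHF), a policy generates the responses on which it later receives preference labels, so it has to explore. Several algorithms do this by adding an optimistic term to the objective of \emph{direct preference optimization} (DPO) \citep{dpo,vpo,xpo,popo}. The DEPO algorithm of \citet{depo} also places an elliptical radius, computed from past comparisons, inside that term.

The main theorem of \citet{depo} bounds the preference regret of DEPO over $T$ rounds. Apart from a finite-class term and the dependence on the reward scale, the rate is $d\sqrt T$ in dimension $d$, and $\sqrt{dT/\gamma}$ plus a burn-in cost on $\gamma$-diverse tasks. The proof has five lemmas and a corollary. It combines a likelihood comparison and the elliptical potential lemma with two heavier arguments. The first derives a confidence ellipsoid for an auxiliary logistic estimator from the self-normalized martingale inequality. The second shows that the covariance matrix grows linearly, using the matrix Freedman inequality.

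In this paper, we remove both of the heavier arguments. The confidence ellipsoid can go because the DEPO objective scores each policy with that policy's own reward. The comparator is therefore scored optimistically for any nonnegative radius, and a policy that overrates itself pays for its error in the likelihood term. The covariance growth argument can go because $\gamma\le 1/d$ on every task, so that $d\sqrt T\le\sqrt{dT/\gamma}$. What is left is two short lemmas and one per-round calculation, given in full in Appendices~\ref{app:lemmas} and~\ref{app:proof}. The individual devices are known and are credited in Section~\ref{sec:related}. Our contribution is to show that they suffice for the whole theorem.

\section{Preliminary}

In this section, we recall the model of \citet{depo} and state the one result that we quote.

Prompts $x$ are drawn from a distribution $\rho$, and a policy $\pi$ in a class $\Pi$ draws a response $y\sim\pi(\cdot\mid x)$. We write $\sigma(a)=(1+e^{-a})^{-1}$ for the sigmoid, $\Delta r(x;y,y')=r(x,y)-r(x,y')$ for the gap of a reward $r$, and $\|v\|_A^2=v^\top Av$.

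\begin{assumption}[Bradley--Terry model]\label{ass:bt}
Given the past and a triple $(x,y,y')$, the oracle prefers $y$ to $y'$ with probability $\sigma(\Delta r^*(x;y,y'))$, where $r^*$ is an unknown reward.
\end{assumption}

\begin{assumption}[Linear realizability]\label{ass:lin}
We have $r^*=\langle\theta^*,\phi\rangle$ for a known feature map $\phi$ and some $\theta^*$ in $\Theta_S=\{\theta\in\R^d:\|\theta\|_2\le S\}$. The differences $\psi(x,y,y')=\phi(x,y)-\phi(x,y')$ have Euclidean norm at most $1$.
\end{assumption}

\begin{assumption}[Finite reward class]\label{ass:fin}
The reward $r^*$ belongs to a given finite class $\cR$.
\end{assumption}

In round $t$, the learner draws $x_t\sim\rho$, a response $y_t$ from its policy $\pi_t$, and a response $y_t'$ from a sampler $\sam_t$. The oracle orders the two responses as $(y_t^{\mathrm w},y_t^{\mathrm l})$, winner first. Let $\psi_t=\psi(x_t,y_t,y_t')$, let $\cF_t$ be the history of the first $t$ rounds, and let $\E_t=\E[\,\cdot\mid\cF_t]$. The \emph{preference regret} against the comparator $\pi^*$ is
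\[
\Reg(T)=\sum_{t=1}^T\big(\zeta_t(\pi^*)-\zeta_t(\pi_t)\big),
\qquad
\zeta_t(\pi)=\E_{x\sim\rho,\,y\sim\pi,\,y'\sim\sam_t}\big[\sigma(\Delta r^*(x;y,y'))\big].
\]

\paragraph{Direct Preference Optimization}
Given a reference policy $\pi_{\mathrm{ref}}$ and $\beta>0$, DPO attaches to each policy $\pi$ an implicit reward $r_\pi$ with gap
\[
\Delta r_\pi(x;y,y')=\beta\log\frac{\pi(y\mid x)}{\pi_{\mathrm{ref}}(y\mid x)}-\beta\log\frac{\pi(y'\mid x)}{\pi_{\mathrm{ref}}(y'\mid x)}.
\]
Its objective after $t$ rounds is $L_t(r_\pi)$, where
\[
L_t(r)=\sum_{s=1}^t\log\sigma\big(\Delta r(x_s;y_s^{\mathrm w},y_s^{\mathrm l})\big).
\]
We denote the log-likelihood ratio by $\ell_t(r)=L_t(r)-L_t(r^*)$, and write $\ell_t(\theta)$ when $r=\langle\theta,\phi\rangle$.

\paragraph{Ville's Inequality}
The maximal form of Markov's inequality \citep{ville} states that a nonnegative supermartingale $(M_t)_{t\ge0}$ with $M_0=1$ satisfies $\mathbb P(\sup_tM_t\ge1/\delta)\le\delta$ for every $\delta\in(0,1)$.

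\section{Algorithm and Theory}

In this section, we specify the update that the theorem concerns, state the theorem, and compare the two proofs.

\subsection{The DEPO Update}

Fix constants $\lambda,c_0>0$ and a level $\delta\in(0,1)$. Let $\kappa=\sigma'(S)\ge e^{-S}/4$, so that $\kappa\le\sigma'\le1/4$ on $[-S,S]$. Define
\[
V_t=\lambda I+\sum_{s=1}^t\psi_s\psi_s^\top,
\qquad
\Gamma_t=\log\frac{\det V_t}{\lambda^d}+2\log\frac1\delta,
\qquad
\bc_t=\frac{c_0}{\kappa}\big(\sqrt\lambda\,S+\sqrt{\Gamma_t}\big).
\]
Both $\Gamma_t$ and $\bc_t$ are nondecreasing in $t$. The radius used by DEPO is $b_t(x,y,y')=\bc_t\|\psi(x,y,y')\|_{V_t^{-1}}$. The first policy is arbitrary, and for $t\ge2$,
\begin{equation}\label{eq:update}
\begin{gathered}
\pi_t\in\argmax_{\pi\in\Pi}\big\{L_{t-1}(r_\pi)+\alpha\,G_t(\pi)\big\},\\
G_t(\pi)=\E_{x\sim\rho,\,y\sim\pi,\,y'\sim\sam_t}\big[\sigma\big(\Delta r_\pi(x;y,y')+b_{t-1}(x,y,y')\big)\big].
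\end{gathered}
\end{equation}

We keep three conventions of \citet{depo}, which appear just before their Lemma~5 and in the proof of their Lemma~6.
\begin{itemize}
\item[(C1)] Every $\pi\in\Pi$ has $r_\pi\in\cR$, and the comparator $\pi^*\in\Pi$ has $r_{\pi^*}=r^*$.
\item[(C2)] The sampler $\sam_t$ is $\cF_{t-1}$-measurable, and the objective for round $t$ uses the sampler of that round, as written in Eq.~\eqref{eq:update}.
\item[(C3)] The policies selected by the update have linear rewards: $\Delta r_{\pi_t}=\langle\theta_t,\psi\rangle$ with $\theta_t\in\Theta_S$.
\end{itemize}
For each $r\in\cR$ whose gap equals $\langle\theta,\psi\rangle$ for some $\theta\in\Theta_S$, we fix one such $\theta$ in advance. These parameters form a set $\Theta_\cR$ of size at most $|\cR|$, and we may take $\theta_t\in\Theta_\cR$.

\begin{remark}
The original analysis asks for more than (C3). It identifies $\theta_t$ with a regularized maximum likelihood estimator, and then writes that estimator in place of $r_\pi$ in $G_t$. We analyze Eq.~\eqref{eq:update} directly, without this identification. For readers who take the substituted objective as the definition of the algorithm, Appendix~\ref{app:plugin} proves the same bounds for it, without (C3).

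Regarding (C2), the main text of \citet{depo} indexes the sampler in the objective one round earlier than their proof does, and we follow the proof. The two indexings differ only in rounds where the sampler changes, and each such round costs at most $1$. Neither analysis concerns the pruned objective used in their experiments.
\end{remark}

\subsection{Regret Guarantees}

\begin{definition}[Representation diversity; \citealp{depo}]
A task is \emph{conditionally $\gamma$-diverse}, for $\gamma>0$, if $\E_{t-1}[\psi_t\psi_t^\top]\succeq\gamma I$ in every round, whichever pair $(\pi_t,\sam_t)$ the update has reached.
\end{definition}

As in the original analysis, $\tilde O$ treats $\lambda$ and $c_0$ as constants and hides logarithmic factors in $T$, $d$ and $1/\delta$. Eqs.~\eqref{eq:worst} and~\eqref{eq:diverse} below are the two claims of Theorem~1 of \citet{depo}, stated there with probability $1-3\delta$.

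\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:bt}--\ref{ass:fin} and conventions \textup{(C1)--(C3)} hold, and run DEPO with $\alpha=\sqrt T$. With probability at least $1-2\delta$,
\begin{equation}\label{eq:main}
\Reg(T)\le1+2\sqrt T\log\frac{|\cR|}{\delta}+Ce^{S}\big(S^2+\Gamma_T\big)\sqrt T,
\end{equation}
where $C$ depends only on $\lambda$ and $c_0$. In particular,
\begin{equation}\label{eq:worst}
\Reg(T)=\tilde O\Big(\sqrt T\log\frac{|\cR|}{\delta}+e^{O(S)}d\sqrt T\Big).
\end{equation}
If the task is conditionally $\gamma$-diverse, then on the same event
\begin{equation}\label{eq:diverse}
\Reg(T)=\tilde O\bigg(\sqrt T\log\frac{|\cR|}{\delta}+e^{O(S)}\sqrt d\,\Big(\sqrt{\frac T\gamma}+\frac1{\gamma^2}\Big)\bigg),
\end{equation}
and the term $1/\gamma^2$ may be omitted.
\end{theorem}

\begin{remark}
The original likelihood comparison bounds $\ell_t$ at the members of $\cR$. We apply the same bound at the midpoints $(\theta+\theta^*)/2$. Strong concavity then yields an extra term $-\frac\kappa4\|\theta-\theta^*\|_{V_t}^2$ at no probabilistic cost (Lemma~\ref{lem:mid}). This term replaces the auxiliary estimator, its optimality analysis and the self-normalized inequality. Our form of the potential argument (Lemma~\ref{lem:det}) bounds conditional expectations directly, as the definition of the regret requires, so no further concentration step is needed.
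\end{remark}

\begin{remark}
Since $\gamma\le1/d$, the rate in Eq.~\eqref{eq:diverse} is never smaller than the rate in Eq.~\eqref{eq:worst}. Eq.~\eqref{eq:main} does adapt to the data. If the observed features span a subspace of dimension $k$, then $\Gamma_T\le k\log(1+T/\lambda)+2\log(1/\delta)$, and $k$ replaces $d$.
\end{remark}

\section{Related Work}\label{sec:related}

In this section, we describe where the ideas in the proof come from.

\paragraph{Optimistic Likelihood Objectives}
The algorithm and the theorem are due to \citet{depo}, whose proof is the only earlier one that we know. We retain their likelihood-ratio martingale and their comparison of the objective at $\pi_t$ and $\pi^*$. Letting the likelihood pay for over-optimism is the principle of reward-biased maximum likelihood \citep{rbmle} and of \citet{mex}, and it was brought to RLHF by \citet{vpo} and \citet{xpo}. The closest algorithm is that of \citet{popo}, who introduced the preference regret and analyzed a truncated version of Eq.~\eqref{eq:update} with no radius. The linear-case theorems of \citet{vpo} and \citet{popo} also assume bounded linear iterates, as in (C3). Analyses in this line typically pass from the likelihood to a Hellinger distance and then through an eluder-type lemma. Here the quadratic term appears directly in the $V_t$-norm, and a scalar inequality finishes the round. That inequality trades a confidence width for a squared feature norm, a familiar step that is also used by \citet{quasi}.

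\paragraph{Likelihood Ratios and Elliptical Potentials}
Evaluating the likelihood ratio halfway to the true parameter is the shifted-loss device of \citet[Theorem~2.4]{clerico}, who use it to build confidence sets for generalized linear models. Lemma~\ref{lem:mid} is a finite-class instance of it. Lemma~\ref{lem:det} merges the determinant identity behind the elliptical potential lemma \citep{oful} with the standard exponential supermartingale for conditional means; see \citet{efroni} for an earlier potential lemma in expectation. The Gaussian integral in Appendix~\ref{app:plugin} follows the Bayesian regret bound of \citet{kakade} and the likelihood-mixing method described by \citet{clerico} and \citet{kirschner}.

\section{Conclusion}

In this paper, we derived the regret theorem for DEPO from two scalar supermartingales, a likelihood ratio and a normalized inverse determinant. The proof gives one bound in terms of the observed log-determinant, and both original rates follow from it. It uses the radius only through $0\le b_t\le\bc_t\|\psi\|_{V_t^{-1}}$, so the same guarantee holds with $b_t=0$. Explaining the empirical benefit that \citet{depo} report for the radius will therefore require a finer result.

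\appendix
\section{Appendix}

In this section, we prove two lemmas and deduce Theorem~\ref{thm:main} from them. The last subsection treats a variant of the update and is not used in that proof.

\subsection{Technical Lemmas}\label{app:lemmas}

\begin{lemma}[Likelihood at the Midpoint]\label{lem:mid}
With probability at least $1-\delta$, for all $t\ge0$ and all $\theta\in\Theta_\cR$,
\[
\ell_t(\theta)+\frac\kappa4\|\theta-\theta^*\|_{V_t}^2\le2\log\frac{|\cR|}{\delta}+\kappa\lambda S^2.
\]
\end{lemma}

\begin{proof}
For a fixed reward $r$, the process $e^{\ell_t(r)}$ is a martingale starting at $1$. Indeed, let $p$ and $p^*$ be the probabilities that $y_t$ wins under $r$ and $r^*$. Given the past and $(x_t,y_t,y_t')$, the $t$-th factor has mean $p^*\frac{p}{p^*}+(1-p^*)\frac{1-p}{1-p^*}=1$. By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $\ell_t\big(\frac{\theta+\theta^*}2\big)\le\log(|\cR|/\delta)$ for all $t$ and all $\theta\in\Theta_\cR$.

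On $[-S,S]$ we have $(\log\sigma)''=-\sigma'\le-\kappa$. Hence, for $a,a^*$ in this interval,
\[
\log\sigma(a)+\log\sigma(a^*)+\frac\kappa4(a-a^*)^2\le2\log\sigma\Big(\frac{a+a^*}2\Big).
\]
For $\theta\in\Theta_S$, take $a$ and $a^*$ to be the inner products of $\theta$ and $\theta^*$ with $\psi(x_s,y_s^{\mathrm w},y_s^{\mathrm l})=\pm\psi_s$. Sum over $s\le t$, subtract $2L_t(r^*)$, and add $\frac\kappa4\lambda\|\theta-\theta^*\|_2^2\le\kappa\lambda S^2$. This gives
\begin{equation}\label{eq:mid}
\ell_t(\theta)+\frac\kappa4\|\theta-\theta^*\|_{V_t}^2\le2\,\ell_t\Big(\frac{\theta+\theta^*}2\Big)+\kappa\lambda S^2,
\end{equation}
and the lemma follows.
\end{proof}

\begin{lemma}[Inverse Determinant]\label{lem:det}
Let $u_t=\|\psi_t\|_{V_{t-1}^{-1}}^2$. With probability at least $1-\delta$,
\[
\sum_{t=1}^T\E_{t-1}[u_t]\le(1+1/\lambda)\,\Gamma_T.
\]
\end{lemma}

\begin{proof}
Put $c=(1+1/\lambda)^{-1}$. Since $V_t=V_{t-1}+\psi_t\psi_t^\top$, we have $\det V_t=(1+u_t)\det V_{t-1}$. Since $u_t\le1/\lambda$,
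\[
\E_{t-1}\Big[\frac{\det V_{t-1}}{\det V_t}\Big]
=1-\E_{t-1}\Big[\frac{u_t}{1+u_t}\Big]
\le1-c\,\E_{t-1}[u_t]\le e^{-c\,\E_{t-1}[u_t]}.
\]
Thus $\exp\big(c\sum_{s\le t}\E_{s-1}[u_s]\big)\,\lambda^d/\det V_t$ is a supermartingale starting at $1$. Apply Ville's inequality and take logarithms.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
Both lemmas hold together with probability at least $1-2\delta$, and we work on that event. Fix $t\ge2$ and let $D=\|\theta_t-\theta^*\|_{V_{t-1}}$. Since $r_{\pi^*}=r^*$ and $b_{t-1}\ge0$, and since $\pi_t$ maximizes the objective,
\begin{equation}\label{eq:opt}
\zeta_t(\pi^*)\le G_t(\pi^*)\le G_t(\pi_t)+\frac{\ell_{t-1}(r_{\pi_t})}{\alpha}.
\end{equation}
The triple $(x_t,y_t,y_t')$ is drawn from the law that defines $G_t(\pi_t)$ and $\zeta_t(\pi_t)$. We use that $\sigma$ is $\frac14$-Lipschitz together with Cauchy--Schwarz, and then the inequality $a\sqrt u\le\kappa a^2/\alpha+\alpha u/(4\kappa)$ for $a=D$ and $a=\bc_{t-1}$:
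\[
G_t(\pi_t)-\zeta_t(\pi_t)
\le\frac14\,\E_{t-1}\big[(D+\bc_{t-1})\sqrt{u_t}\,\big]
\le\frac{\kappa D^2+\kappa(\bc_{t-1})^2}{4\alpha}+\frac{\alpha}{8\kappa}\E_{t-1}[u_t].
\]
Insert this into Eq.~\eqref{eq:opt}. The terms involving $\theta_t$ add up to $\big(\ell_{t-1}(\theta_t)+\frac\kappa4D^2\big)/\alpha$, which Lemma~\ref{lem:mid} bounds. The first round costs at most $1$, so summing over $t$ and applying Lemma~\ref{lem:det} gives
\begin{equation}\label{eq:sum}
\Reg(T)\le1+\frac T\alpha\Big(2\log\frac{|\cR|}{\delta}+\kappa\lambda S^2+\frac\kappa4(\bc_T)^2\Big)+\frac{\alpha(1+1/\lambda)}{8\kappa}\,\Gamma_T.
\end{equation}
Eq.~\eqref{eq:main} now follows from $\alpha=\sqrt T$, $\kappa(\bc_T)^2\le2c_0^2(\lambda S^2+\Gamma_T)/\kappa$ and $e^{-S}/4\le\kappa\le1/4$. Since $V_T\preceq(\lambda+T)I$, we have $\Gamma_T\le d\log(1+T/\lambda)+2\log(1/\delta)$, which gives Eq.~\eqref{eq:worst}.

On a conditionally $\gamma$-diverse task, taking traces gives $\gamma d\le\E_{t-1}\|\psi_t\|_2^2\le1$. Hence $d\sqrt T\le\sqrt d\sqrt{T/\gamma}$, and Eq.~\eqref{eq:worst} implies Eq.~\eqref{eq:diverse}, even without the term $1/\gamma^2$.
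\end{proof}

\subsection{The Plug-in Variant}\label{app:plugin}

Let $\hat\theta_t$ maximize $\ell_t(\theta)-\frac\lambda2\|\theta\|_2^2$ over $\Theta_S$. The \emph{plug-in variant} replaces $\Delta r_\pi$ by $\langle\hat\theta_{t-1},\psi\rangle$ in the definition of $G_t$. Its radius must cover the estimation error, so the universal constant $c_0$, which \citet{depo} leave unspecified, now matters.

\begin{proposition}
Let Assumptions~\ref{ass:bt}--\ref{ass:fin}, \textup{(C1)} and \textup{(C2)} hold, and let $c_0\ge1$ and $\alpha=\sqrt T$. Then the plug-in variant satisfies the bounds of Theorem~\ref{thm:main} with probability at least $1-3\delta$.
\end{proposition}

\begin{proof}
Averaging the martingales $e^{\ell_t(\theta)}$ over $\theta\sim N(\theta^*,\frac4\lambda I)$ gives the martingale
\[
M_t=\Big(\frac{\lambda}{8\pi}\Big)^{d/2}\int_{\R^d}e^{f_t(\theta)}\,d\theta,
\qquad
f_t(\theta)=\ell_t(\theta)-\frac\lambda8\|\theta-\theta^*\|_2^2,
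\]
with $M_0=1$. Since $\sigma'\le1/4$, we have $\nabla^2f_t\succeq-V_t/4$. By this and the convexity of the exponential, for all $m,w\in\R^d$,
\[
\tfrac12\big(e^{f_t(m+w)}+e^{f_t(m-w)}\big)\ge e^{f_t(m)-\|w\|_{V_t}^2/8}.
\]
Integrating over $w$ gives $M_t\ge e^{f_t(m)}(\lambda^d/\det V_t)^{1/2}$. By Ville's inequality, with probability at least $1-\delta$ we have $2f_t(m)\le\Gamma_t$ for all $t$ and $m$.

Take $m=(\hat\theta_t+\theta^*)/2$, so that $2\ell_t(m)\le\Gamma_t+\lambda S^2/4$. Comparing $\hat\theta_t$ with $\theta^*$ gives $\ell_t(\hat\theta_t)\ge-\lambda S^2/2$. Eq.~\eqref{eq:mid} and $\kappa\le1/4$ then yield $\frac\kappa4\|\hat\theta_t-\theta^*\|_{V_t}^2\le\Gamma_t+\lambda S^2$. As $2/\sqrt\kappa\le1/\kappa$, we obtain $\|\hat\theta_t-\theta^*\|_{V_t}\le\bc_t$. Therefore, at every triple $(x,y,y')$,
\[
0\le\sigma\big(\langle\hat\theta_t,\psi\rangle+b_t\big)-\sigma\big(\langle\theta^*,\psi\rangle\big)\le b_t/2.
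\]

The left inequality shows that Eq.~\eqref{eq:opt} still holds. By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $\ell_t(r)\le\log(|\cR|/\delta)$ for all $t$ and all $r\in\cR$. The right inequality then gives, for $t\ge2$,
\begin{align*}
\zeta_t(\pi^*)-\zeta_t(\pi_t)
&\le\frac1\alpha\log\frac{|\cR|}{\delta}+\frac12\,\E_{t-1}\big[\bc_{t-1}\sqrt{u_t}\,\big]\\
&\le\frac1\alpha\Big(\log\frac{|\cR|}{\delta}+\frac\kappa2(\bc_{t-1})^2\Big)+\frac{\alpha}{8\kappa}\E_{t-1}[u_t].
\end{align*}
Summing and applying Lemma~\ref{lem:det} gives Eq.~\eqref{eq:sum} with $\frac\kappa2$ in place of $\frac\kappa4$, on the intersection of three events that each fail with probability at most $\delta$. The rest of the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\end{document}
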